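# GRADIENT DESCENT TURNS DEEP TRANSFORMERS WITH UNLABELED CONTEXT INTO LABEL PROPAGATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A transformer can attend to unlabeled examples while it classifies a query. On a fixed task these examples are independent of the query's label, so it is unclear what they can contribute. We show that they make supervised training semi-supervised. We train all layers of an $L$-layer residual linear-attention network by gradient descent from zero, using the logistic loss of a single labeled example. For every depth and every step size, the weights converge in direction to a global maximizer of the margin. The limiting classifier is exactly label propagation through the context, with mean path length $3^{L-1}-1$. On a Gaussian mixture with signal strength $\rho$, dimension $d\to\infty$ and $d/\gamma$ context tokens, we compute its test error. It beats random guessing if and only if $\rho^2>\gamma+\rho(1+\rho)3^{1-L}$. This threshold tends to the information-theoretic one as $L$ grows, whereas every algorithm without the context needs $\Omega(d)$ labels. The results extend to many labels under a linear loss, and to softmax attention in two limiting regimes.

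## 1 INTRODUCTION

Deep transformers improve their predictions layer by layer (He & Su, 2025), and several theories attribute this to the use they make of unlabeled tokens. Wang et al. (2025) designed attention layers that denoise tokens. Li et al. (2025) constructed deep linear-attention networks that exploit unlabeled examples in a prompt. Neither work shows that training finds these weights.

Anonymous (2026) addressed training. They studied a fixed classification task in which each query comes with an unlabeled context, and showed that population gradient descent produces layers that raise the signal-to-noise ratio (SNR). In their model, however, the first gradient step already gives a readout vector that classifies the raw query perfectly. The obstacle is general: once the data distribution is known, an independent context cannot lower the Bayes error. It therefore remains open whether context and depth let a trained transformer solve a fixed task that it could not otherwise solve.

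This paper answers the question by counting labels. Our contributions are as follows.

- We prove global convergence of gradient descent for linear-attention transformers of any depth, with untied full attention matrices and no distributional assumption. We identify the limit as label propagation, although the loss contains no unsupervised term.
- We derive the exact high-dimensional test error on Gaussian mixtures. Below a critical depth the limit classifier guesses at random. Above it, one label gives nontrivial accuracy, and each further layer removes exactly two thirds of the remaining gap in squared SNR.
- We show that without the context no algorithm learns from $o(d)$ labels, and that with it no algorithm using a bounded number of labels improves on the large-depth threshold.
- We transfer the conclusions to softmax attention, including the architecture and training algorithm of Anonymous (2026) on long Gaussian contexts.

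Appendix B discusses further related work.

## 2 PROBLEM SETTING

The learner receives labeled examples $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, $i\le n$, and an unlabeled context $\tilde x_1,\dots,\tilde x_N$. The same context accompanies every query. Our convergence theorem allows arbitrary data. For the test error we use the following model.

**Definition 2.1.** *Fix $\mu\in\mathbb R^d$ with $\|\mu\|^2=\rho>0$. A data point is $x=y\mu+\xi$, where $y$ is uniform on $\{\pm1\}$ and $\xi\sim\mathcal N(0,I)$ is independent of $y$. Labeled, context and test points are independent.*

**Deep Transformer Model.** The input tokens are the context points and a query $x$. Layer $l=1,\dots,L$ updates every token $h$ simultaneously. The model of Anonymous (2026) is

$$h\leftarrow h+\sum_{j=1}^{N+1}\mathrm{Softmax}_j(h_j^\top W_lh)\,h_j. \tag{2.1}$$

Its linear-attention counterpart, with the usual mask on the query, is

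$$h\leftarrow h+\frac1N\sum_{j=1}^{N}(h_j^\top W_lh)\,h_j. \tag{2.2}$$

The output $f_\theta(x)$ is the inner product of a vector $v$ with the final query token, and $\theta=(v,W_1,\dots,W_L)$.

We work with (2.2) until Theorem 3.5. Let $\Sigma=\frac1N\sum_j\tilde x_j\tilde x_j^\top$. Then $f_\theta(x)=\langle b(\theta),x\rangle$, where

$$b(\theta)=A_L^\top v,\qquad A_0=I,\qquad A_l=A_{l-1}+A_{l-1}\Sigma A_{l-1}^\top W_lA_{l-1}. \tag{2.3}$$

This recursion defines a model for every positive semidefinite $\Sigma$. It expresses exactly the linear classifiers, whatever the depth and the context. Any benefit from either must therefore come from training.

**Training.** Starting from $\theta^{(0)}=0$, we run

$$\theta^{(t+1)}=\theta^{(t)}-\eta_t\nabla\mathcal L(\theta^{(t)}),\qquad \mathcal L(\theta)=\frac1n\sum_{i=1}^n\ell\big(y_if_\theta(x_i)\big),\qquad \eta_t>0.$$

Let $\delta_t=\|\theta^{(t+1)}-\theta^{(t)}\|$ be the step length and $P_t=\sum_{s<t}\delta_s$ the path length. Put $b_t=b(\theta^{(t)})$, $\bar u=\frac1n\sum_iy_ix_i$ and $u=\bar u/\|\bar u\|$.

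## 3 MAIN RESULTS

We first identify the limit of training, then compute its test error, and finally turn to softmax attention.

**Condition 3.1.** *Suppose that*

1. *$\Sigma\ne0$, and $\bar u$ is not orthogonal to the top eigenspace of $\Sigma$.*
2. *Either $n=1$ and $\ell(z)=\log(1+e^{-z})$, or $n$ is arbitrary and $\ell(z)=1-z$.*
3. *The step lengths $\delta_t$ are bounded, and $P_t\to\infty$.*

The first item holds almost surely under Definition 2.1. The linear loss is the unhinged loss of van Rooyen et al. (2015). The third item holds for normalized gradient descent, where $\delta_t=1$. In the logistic case it also holds for **every constant learning rate** (Lemma C.2).

Let $\lambda_1>\lambda_2$ be the two largest distinct eigenvalues of $\Sigma$, with $\lambda_2=0$ if there is only one. Write the projection of $u$ on the top eigenspace as $\varepsilon e_1$, with $\varepsilon>0$ and $\|e_1\|=1$. Choose $\omega\in(0,1)$ such that $u^\top\Sigma u\ge\omega\lambda_1$ and $\lambda_2\le(1-\omega)\lambda_1$. Set

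$$D=3^{L-1},\qquad J=(3^L+1)/2,\qquad B=\max\{2,\ 1/\varepsilon,\ \lambda_1,\ 1/\lambda_1,\ \sup_t\delta_t\}.$$

**Convergence and implicit bias.** For $0\le q<1/\lambda_1$, define

$$\Psi(q)=\frac{u^\top(I-q\Sigma)^{-2}u}{u^\top(I-q\Sigma)^{-1}u}=1+\frac{\sum_{j\ge0}j\,q^j\,u^\top\Sigma^ju}{\sum_{j\ge0}q^j\,u^\top\Sigma^ju}. \tag{3.1}$$

This function is strictly increasing, because its derivative in $\log q$ is a positive variance. Also $\Psi(0)=1$ and $\Psi(q)\ge\varepsilon^2/(1-q\lambda_1)$. Hence there is a unique $q_L$ with $\Psi(q_L)=D$. Let

$$a_L=\frac{(I-q_L\Sigma)^{-1}u}{\|(I-q_L\Sigma)^{-1}u\|}. \tag{3.2}$$

**Theorem 3.2.** *Under Condition 3.1, the following hold for every $L\ge1$.*

1. *There is a constant $K$, depending only on $L$ and $\omega$, such that for all $t\ge1$,*
$$\Big\|\frac{b_t}{\|b_t\|}-a_L\Big\|^4\le\frac{K\log B}{\log(2+P_t)}.$$
2. *The direction $\theta^{(t)}/\|\theta^{(t)}\|$ converges. Its limit has $v\propto e_1$, $W_1\propto e_1a_L^\top$ and $W_l\propto e_1e_1^\top$ for $l\ge2$. The limit globally maximizes the normalized mean margin $\lim_{r\to\infty}r^{-J}\langle b(r\theta),u\rangle$ over $\|\theta\|=1$.*
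3. *$1-\langle a_L,e_1\rangle^2\le3^{1-L}/(1-\lambda_2/\lambda_1)$.*

The score $\langle a_L,x\rangle$ is proportional to $\sum_jq_L^j\,x^\top\Sigma^ju$. The $j$-th term carries the labels to $x$ along paths through $j$ context tokens, with inner products as edge weights. This is label propagation (Zhou et al., 2004) on the inner-product graph. Under the weights in (3.1), the mean path length is exactly $3^{L-1}-1$.

The mechanism can be read from the leading term of the output, which contains $W_1$ exactly $D$ times. One copy acts on the labeled query, and the others act on context tokens. If $W_1$ reads the direction $a$, the margin is proportional to

$$\langle a,u\rangle\,(a^\top\Sigma a)^{(D-1)/2}.$$

Increasing the supervised margin therefore also spreads out the unlabeled data. In the limit, every hidden layer carries the same feature $\langle a_L,x\rangle e_1$. The later layers help through the gradient that they send to the first.

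The nearest results on unlabeled tokens concern the forward pass. Li et al. (2025) construct weights that apply polynomials of degree $O(3^L)$ to labels in the prompt. Liu & Yang (2025) train one of four layers to imitate the EM algorithm. Here the prompt has no labels, all layers are trained, and no teacher supplies the algorithm.

The nearest result on implicit bias is that of Cai et al. (2025). They prove that near-homogeneous networks, including linear attention, converge to some KKT point once the loss is small enough. Theorem 3.2 starts from zero, proves global optimality and identifies the point.

**Test error.** Let $\Phi$ be the standard normal distribution function. Under Definition 2.1, a unit vector $a$ has test error $\Phi(-\langle a,\mu\rangle)$. For $1\le L\le\infty$, define $\mathrm{SNR}_L\ge0$ by

$$\mathrm{SNR}_L^2=\frac{\big[\rho^2-\gamma-\rho(1+\rho)\,3^{1-L}\big]_+}{\rho+\gamma}. \tag{3.3}$$

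**Theorem 3.3.** *Fix $L$ and $\rho$. Let $d\to\infty$ with $d/N\to\gamma\in(0,\infty)$ and $1\le n=o(d)$. Under Definition 2.1, the test error of $a_L$ is*

$$\Phi(-\chi\,\mathrm{SNR}_L)+o_{\mathbb P}(1),$$

*where $\chi$ is a random sign. If $\rho^2>\gamma$, then:*

- *$\mathbb P(\chi=1)=\Phi(\sqrt n\,\mathrm{SNR}_\infty)+o(1)$.*
- *There is $K=K(L,\rho,\gamma)$ such that, with probability tending to one, normalized gradient descent satisfies $\|b_t/\|b_t\|-a_L\|\le\zeta$ for all $\zeta>0$ and $t\ge d^{K/\zeta^4}$.*

*The same holds if $\Sigma$ is the centered sample covariance of the context.*

Thus, even for $n=1$, the limiting expected error is below $1/2$ exactly when

$$\rho^2>\gamma+\rho(1+\rho)\,3^{1-L}.$$

One layer never meets this condition. For every $\rho^2>\gamma$, some finite depth does. Additional labels only make the sign $\chi$ more reliable. For example, take $\rho=2$, $N=d$ and $n\to\infty$ arbitrarily slowly. The limiting errors at depths 1, 2, 3 and 4 are 50%, 28.2%, 18.9% and 16.8%.

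The following bounds use standard arguments (compare Banks et al., 2018; Lelarge & Miolane, 2019). They show that the context is necessary and that the threshold $\rho^2=\gamma$ is optimal.

**Proposition 3.4.** *In the same regime, let $\mu$ be uniform on the sphere of radius $\sqrt\rho$. Every algorithm has expected test error at least $1/2-o(1)$ in each of these cases:*

1. *It sees $n=o(d)$ labeled examples and no context.*
2. *It sees a fixed number of labeled examples and the context, and $\rho^2<\gamma$.*

**Softmax attention.** Besides (2.1), consider the centered softmax layer with inverse temperature $\beta$:

$$h\leftarrow h+\frac1\beta\sum_{j=1}^N\Big[\mathrm{Softmax}_j(\beta h_j^\top W_lh)-\frac1N\Big]h_j. \tag{3.4}$$

**Theorem 3.5.** *Fix $d$, $L$, $t$ and the labeled data. In each case, assume item 1 of Condition 3.1 for the stated $\Sigma$, and initialize at zero.*

1. *Let the context be i.i.d. $\mathcal N(0,\Sigma)$ and $n=1$. Train (2.1) for $t$ steps on the logistic loss with any constant learning rate. Almost surely, as $N\to\infty$, its output at every $x$ tends to $\langle b_t,x\rangle$, where $b_t$ comes from the same algorithm applied to (2.3).*
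2. *Let the context be any finite set with centered covariance $\Sigma$, and let $n$ be arbitrary. Train (3.4) for $t$ steps of normalized gradient descent on the logistic loss of the scaled output $\alpha f_\theta$. As $\alpha,\beta\downarrow0$, the trained $f_\theta(x)$ tends to $\langle b_t,x\rangle$ at every $x$, where $b_t$ comes from normalized gradient descent on (2.3) with the linear loss.*

The second part transfers the error formula of Theorem 3.3 to softmax networks trained with the logistic loss.

For an application of the first part, take the orthogonal noise $\xi\sim\mathcal N(0,I-\mu\mu^\top/\rho)$ of Anonymous (2026), with $\rho>1$. Give the signal a Gaussian amplitude: $x=s\mu+\xi$, $s\sim\mathcal N(0,1)$, $y=\mathrm{sign}(s)$. Here $e_1=\mu/\sqrt\rho$ and $\lambda_2/\lambda_1=1/\rho$. A classifier at acute angle $\psi$ to $\mu$ has error $\pi^{-1}\arctan(\rho^{-1/2}\tan\psi)$. By item 3 of Theorem 3.2, the unmodified softmax model (2.1), trained on **one label**, satisfies

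$$\lim_{t\to\infty}\lim_{N\to\infty}\text{test error}\le\frac{1}{\pi\sqrt{3^{L-1}(\rho-1)-\rho}}$$

in every dimension, whenever the radicand is positive.

## 4 PROOF SKETCH

Appendix C proves Theorem 3.2 in three parts. Appendices D and E contain the other proofs.

Part 1. **An invariant cone.** In a suitable eigenbasis of $\Sigma$, the margin is a polynomial with nonnegative coefficients. The iterates stay in a cone that favors larger eigenvalues. This forces all layers to grow together, so the term of highest degree dominates.

Part 2. **Alignment.** The parameters attached to an eigenvalue $\lambda$ obey a linear recursion whose coefficients are $\lambda$ times a common nonnegative matrix. Log-convexity in $\log\lambda$ shows that the top eigenvalue outgrows the others. Every parameter aligns with $e_1$, except for the query side of $W_1$.

Part 3. **The remaining direction.** The query side of $W_1$ performs perturbed gradient ascent on the logarithm of $\langle a,u\rangle(a^\top\Sigma a)^{(D-1)/2}$. A relative-entropy potential, as in the analysis of multiplicative weights, gives convergence to the global maximizer $a_L$.

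## 5 CONCLUSION

An unlabeled context changes which classifier supervised training selects. In the model studied here, that classifier is label propagation with a range exponential in depth. This reduces the number of labels needed for nontrivial accuracy from order $d$ to one, above an explicit critical depth.

The analysis has three limits. The all-time result with several labels uses the linear loss. The softmax results take limits at a fixed training time and give no rates in $N$, $\alpha$ or $\beta$. Finally, $\mathrm{SNR}_\infty$ is the value attained by principal component analysis. Its threshold is optimal, but we do not claim that its error above the threshold is.

## A NOTATION

The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $\|\cdot\|_{\rm op}$ is the operator norm. Inequalities between arrays are entrywise. The blocks of $\theta$ are $\theta_0=v$ and $\theta_l=W_l$. The symbol $\Delta$ denotes the change over one training step.

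In Appendix C, $K$ denotes a constant depending only on $L$ and $\omega$, and $C$ denotes a quantity of the form $B^K$. Both may change from line to line.

## B RELATED WORK

**Implicit Bias.** Deep linear networks align their layers and select the ordinary maximum-margin classifier (Ji & Telgarsky, 2019). Linear convolutional networks have a depth-dependent bias (Gunasekar et al., 2018). Homogeneous networks approach KKT points of a margin problem (Lyu & Li, 2020). These results do not involve unlabeled data.

**Attention over Datapoints.** Kossen et al. (2021) proposed attention between the examples of a fixed dataset. Training guarantees are known for looped attention in regression (Gatmiry et al., 2024), and for attention trained to extract principal components (Wu et al., 2026; Maulen-Soto & Boyer, 2026). In our setting the spectral computation emerges from a classification loss. The linearity of softmax attention on Gaussian measures, used in Theorem 3.5, is known (Castin et al., 2025; Boursier & Boyer, 2025).

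**Semi-Supervised Learning.** Castelli & Cover (1995) showed that a few labels suffice to name the components of a known mixture. Mai & Couillet (2021) and Feofanov et al. (2023) analyze resolvent classifiers closely related to (3.2) by random matrix theory. Their classifiers come from explicit semi-supervised objectives with a tuning parameter. Our contribution is that supervised training selects such a classifier, with the parameter fixed by depth.

## C PROOF OF THEOREM 3.2

Discard the eigenspaces of $\Sigma$ that are orthogonal to $u$, and relabel the remaining eigenvalues as $\lambda_1>\dots>\lambda_m\ge0$. This can only decrease $\lambda_2$. Let $e_i$ be the normalized projections of $u$ on these eigenspaces. Then $u=\sum_iu_ie_i$, with $u_i>0$ and $u_1=\varepsilon$. Coordinates refer to $e_1,\dots,e_m$.

Put $F(\theta)=\langle b(\theta),u\rangle$. For both losses, the update is $\Delta\theta=s_t\nabla F$ for some $s_t>0$.

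### C.1 Decomposition and the invariant cone

A *word* $w=(M_1,\dots,M_p)$ is a sequence of letters from $\{W_l,W_l^\top\}$. Define $[w]=\Sigma M_1\cdots\Sigma M_p$, with $[\emptyset]=I$, and $F_w=v^\top[w]u$. Let $k_0=1$, $k_l=3^{L-l}$ for $l\ge1$, and $k=(D-1)/2$. Note that $\sum_{l=0}^Lk_l=J$.

**Lemma C.1.** *$F$ is a sum of terms $F_w$ over a finite multiset of words depending only on $L$. It includes the empty word and each one-letter word $W_l$. Each term has degree at most $k_l$ in $\theta_l$. Exactly one term has total degree $J$, namely*

$$G=v^\top(U\Sigma U^\top M_1)\cdots(U\Sigma U^\top M_k)\,Uu,\qquad U=\Sigma W_1, \tag{C.1}$$

*where each $M_j$ is $W_l$ or $W_l^\top$ for some $l\ge2$.*

*Proof.* Let $w^\dagger$ be $w$ reversed, with each letter transposed. Then $[w]\Sigma[w']^\top W_l[w'']=[w\,w'^\dagger\,W_l\,w'']$. Induction in (2.3) gives the expansion and the degree bounds.

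The leading term of $A_l$ satisfies $T_1=U$ and $T_l=T_{l-1}\Sigma T_{l-1}^\top W_lT_{l-1}$. Since $U\Sigma U^\top$ is symmetric, this recursion preserves the form (C.1) and changes the number of brackets from $j$ to $3j+1$. □

Define the cone

$$\mathcal K=\Big\{\textstyle\sum_iz_ie_i:\ z_1/u_1\ge\dots\ge z_m/u_m\ge0\Big\}.$$

Let $\Theta$ be the cone of parameters for which $v\in\mathcal K$ and each $W_l$ is a sum of matrices $zz'^\top$ with $z,z'\in\mathcal K$. Write $r_0=v_1$ and $r_l=(W_l)_{11}$. On $\Theta$ we have $v\le r_0u/\varepsilon$ and $W_l\le r_luu^\top/\varepsilon^2$. Hence

$$r_l\le\|\theta_l\|\le r_l/\varepsilon^2. \tag{C.2}$$

**Lemma C.2.** *If $\theta\in\Theta$, then $\nabla F_w(\theta)\in\Theta$ for every $w$. Hence all iterates lie in $\Theta$, and their entries are nondecreasing in time. In the logistic case, every constant learning rate satisfies item 3 of Condition 3.1.*

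*Proof.* The cone $\mathcal K$ contains $u$ and is preserved by $\Sigma$. Its elements have nonnegative inner products, so it is also preserved by $W_l$ and $W_l^\top$. Thus $\nabla_vF_w=[w]u\in\mathcal K$. Differentiating one letter of $w$ gives an outer product of two vectors in $\mathcal K$. This proves the first two claims.

With constant rate $\eta$, we have $\delta_t=\eta\|\bar u\|\|\nabla F\|/(1+e^{\|\bar u\|F})$. The words of length at most one give $F\ge\varepsilon r_0(1+\lambda_1\sum_{l\ge1}r_l)$. For $t\ge1$, $r_0$ is at least its positive value at time 1. By (C.2), $F$ is therefore at least a fixed positive multiple of $\|\theta^{(t)}\|$. Since $\nabla F$ is a polynomial, $\delta_t$ is bounded.

If $\sum_t\delta_t$ were finite, the iterates would be bounded. Then $\|\nabla F\|\ge\varepsilon$ would keep $\delta_t$ away from zero, a contradiction. □

Let $t_0$ be the first time with $P_t\ge3B$. Let $a=W_1^\top e_1\in\mathcal K$ be the first row of $W_1$.

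**Lemma C.3.** *For $t\ge t_0$ and all $l,i$, we have $P_t/C\le r_l\le P_t$ and $a_i\ge u_iP_t/C$. Moreover, $G$ and $s_t$ are within a factor $C$ of $P_t^J$ and $\delta_tP_t^{1-J}$ respectively, and*

$$\Delta\theta=s_t\nabla G+E_t,\qquad E_t\in\Theta,\qquad\|E_t\|\le C\delta_t/P_t. \tag{C.3}$$

*Proof.* Before $t_0$ we have $\|\nabla F\|\le C$, so $s_t\ge\delta_t/C$. The words of length zero and one give

$$\partial F/\partial v_1\ge\varepsilon,\qquad\partial F/\partial(W_l)_{1i}\ge\lambda_1v_1u_i.$$

The first bound gives $v_1\ge P_t/C$ up to time $t_0$. The steps before $t_0$ with $P_t\ge B$ have total length at least $B$. The second bound therefore gives $(W_l)_{1i}\ge u_i/C$ at time $t_0$. In particular, $r_l\ge1/C$ for all $l$ from then on.

Let $t\ge t_0$ and $\Pi=\prod_lr_l^{k_l}$. Lemma C.1 and (C.2) give $F\le C\Pi$. As a polynomial in the entries of $\theta$, $F$ has nonnegative coefficients, and $G$ contains the monomial $\varepsilon\lambda_1^{J-1}\Pi$. Thus

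$$\Pi/C\le r_l\,\partial F/\partial r_l\le k_lF\le C\Pi.$$

It follows that $r_j\Delta r_j\le Cr_l\Delta r_l$ for all $j,l$. Since $\Delta r_j\le B\le Cr_j$, we get $\Delta(r_j^2)\le C\Delta(r_l^2)$. Summing from $t_0$, where $r_j\le4B$, gives $r_j\le Cr_l$.

Applying (C.2) to the increments gives $\sum_lr_l\ge\varepsilon^2P_t$. Hence $P_t/C\le r_l\le P_t$. Consequently $G$ and $\|\nabla F\|$ are within a factor $C$ of $P_t^J$ and $P_t^{J-1}$, which gives the estimate of $s_t$. Since $F-G$ has degree at most $J-1$, (C.3) follows.

Finally, differentiate the last letter of $G$ and keep only the term whose other indices equal 1. This gives $\partial F/\partial a_i\ge u_iP_t^{J-1}/C$, so $\Delta a_i\ge u_i\delta_t/C$. Summing proves the bound on $a_i$. □

For $t\ge t_0$ we have $P_{t+1}\le2P_t$. Comparison with integrals gives, for $0<c\le1$,

$$\sum_{t_0\le s<t}\frac{\delta_s}{P_s}\le2\log P_t,\qquad\sum_{s\ge t}\frac{\delta_s}{P_s^{1+c}}\le\frac{4}{c}P_t^{-c}. \tag{C.4}$$

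### C.2 Alignment

Define $\theta^\flat=(r_0e_1,\ e_1a^\top,\ r_2e_1e_1^\top,\dots,r_Le_1e_1^\top)$. It is obtained from $\theta$ by setting some entries to zero.

**Lemma C.4.** *Let $c=\omega/(4\log(8DJ/\omega))$, so that $c<1/4$. For $t\ge t_0$, $\|\theta-\theta^\flat\|\le CP_t^{1-c}$.*

*Proof.* We may assume $m\ge2$. Define the $i$-th slice of a parameter by

$$\pi_i(\theta)=\big(v_i,\ W_1^\top e_i,\ (W_l^\top e_i,\,W_le_i)_{l\ge2}\big).$$

Every nonzero entry of $\theta-\theta^\flat$ occurs in a slice with $i\ge2$. On $\Theta$ we have $\pi_i\le(u_i/\varepsilon)\pi_1$.

*Step 1: a common linear recursion.* We claim that there is a nonnegative matrix $\Gamma=\Gamma(\theta)$, independent of $i$, with

$$\pi_i(\nabla G)=\lambda_i\Gamma\pi_i(\theta),\qquad\|\Gamma\|_{\rm op}\le\frac{2D\|\nabla G\|^2}{\omega\lambda_1G}. \tag{C.5}$$

Consider the $D$ copies of $\Sigma$ that lie inside the factors $U$ and $U^\top$ in (C.1). At one such copy, write

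$$G=p^\top X\Sigma Zp'.$$

Here $X$ and $Z$ are the two neighboring parameter factors, and $p,p'\in\mathcal K$ collect the remaining factors. At the leftmost copy we take $X=v^\top$ and $p=1$. Both $Xe_i$ and $Z^\top e_i$ are blocks of $\pi_i(\theta)$.

Put $z=X^\top p$ and $z'=Zp'$, which lie in $\mathcal K$. The derivatives with respect to these two occurrences are $G_X=p(\Sigma z')^\top$ and $G_Z=(\Sigma z)p'^\top$. Hence

$$G_Xe_i=\lambda_i\,pp'^\top(Z^\top e_i),\qquad G_Z^\top e_i=\lambda_i\,p'p^\top(Xe_i).$$

The vector $v$, the row side of each $W_1$, and each side of each $M_j$ touch exactly one of these $D$ copies. Summing over the copies gives the identity in (C.5), with $\|\Gamma\|_{\rm op}\le2\sum\|p\|\|p'\|$.

The sequences $\lambda_i$ and $\lambda_iz_iz_i'/u_i^2$ are both nonincreasing. Chebyshev's sum inequality with weights $u_i^2$ gives

$$\|\Sigma z\|\|\Sigma z'\|\ge z^\top\Sigma^2z'\ge(u^\top\Sigma u)\,z^\top\Sigma z'\ge\omega\lambda_1G.$$

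All contributions to $\nabla G$ are nonnegative, so $\|G_X\|\|G_Z\|\le\|\nabla G\|^2$. Therefore $\|p\|\|p'\|\le\|\nabla G\|^2/(\omega\lambda_1G)$, which proves (C.5).

*Step 2: the total size of the coefficients.* Let $g_t=s_t\|\nabla G\|^2/G$. Lemma C.3 gives $g_t\le C/P_t$. Choose $t_1\ge t_0$ with $P_{t_1}\le C$ such that $g_t\le1$ for $t\ge t_1$. The lemma is trivial before $t_1$.

The coefficients of $G$ and the increments are nonnegative, so $G(\theta^{(t+1)})\ge(1+g_t)G(\theta^{(t)})$. Hence

$$\sum_{t_1\le s<t}g_s\le2\log(CP_t^J). \tag{C.6}$$

*Step 3: interpolation.* For $\lambda\ge0$, define

$$Y_{t_1}(\lambda)=\pi_1(\theta^{(t_1)}),\qquad Y_{t+1}(\lambda)=\big(I+\lambda s_t\Gamma(\theta^{(t)})\big)Y_t(\lambda)+\pi_1(E_t).$$

By (C.3), (C.5) and induction,

$$\pi_1(\theta^{(t)})=Y_t(\lambda_1),\qquad\pi_i(\theta^{(t)})\le(u_i/\varepsilon)Y_t(\lambda_i).$$

In particular $\|Y_t(\lambda_1)\|\le2P_t$.

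Set $\lambda_0=\omega\lambda_1/(8DJ)$, so that $\lambda_0s_t\|\Gamma\|_{\rm op}\le g_t/(4J)$. By (C.3), (C.4) and (C.6),

$$\|Y_t(\lambda_0)\|\le CP_t^{1/2}(1+\log P_t)\le CP_t^{3/4}.$$

Now $\|Y_t(\lambda)\|^2$ is a polynomial in $\lambda$ with nonnegative coefficients. It is therefore nondecreasing, and its logarithm is convex in $\log\lambda$. Since $\lambda_0^{4c}\lambda_1^{1-4c}=e^{-\omega}\lambda_1\ge\lambda_2$, for $i\ge2$ we obtain

$$\|Y_t(\lambda_i)\|\le\|Y_t(\lambda_0)\|^{4c}\,\|Y_t(\lambda_1)\|^{1-4c}\le CP_t^{1-c}.$$

Sum the squared norms of the slices over $i\ge2$, using $\sum_iu_i^2=1$. □

### C.3 The remaining direction

Let $\varphi(a)=k\log(a^\top\Sigma a)+\log\langle a,u\rangle$, omitting the first term if $k=0$. By (C.1),

$$G(\theta^\flat)=\lambda_1^D\,e^{\varphi(a)}\prod_{l\ne1}r_l^{k_l}. \tag{C.7}$$

Write $a^*=a_L$, which lies in $\mathcal K$. Let $Q=D(I-q_L\Sigma)$, which is positive definite on $\mathbb R^d$. The equation $\Psi(q_L)=D$ says that $a^{*\top}Qa^*=1$. Since $Qa^*$ is parallel to $u$,

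$$Qa^*=\frac{u}{\langle a^*,u\rangle},\qquad Q=DI-\frac{2k\,\Sigma}{a^{*\top}\Sigma a^*}. \tag{C.8}$$

**Lemma C.5.** *For a unit vector $a\in\mathbb R^d$ in the domain of $\varphi$, let $R(a)=\varphi(a^*)-\varphi(a)$. Then*

$$2R(a)\ge(a-a^*)^\top Q(a-a^*). \tag{C.9}$$

*If also $a\in\mathcal K$ has positive coordinates, then*

$$\|a-a^*\|^4\le\frac{32R(a)}{\omega},\qquad\sum_ia_i^{*2}\,\frac{\partial_i\varphi(a)}{a_i}\ge D+2R(a). \tag{C.10}$$

*Proof.* The inequality $\log x\le x-1$ and (C.8) give

$$-2R(a)\le2k\Big(\frac{a^\top\Sigma a}{a^{*\top}\Sigma a^*}-1\Big)+2\Big(\frac{\langle a,u\rangle}{\langle a^*,u\rangle}-1\Big)=-a^\top Qa+2a^\top Qa^*-1.$$

This is (C.9).

Let $\tau\le2$ be the norm of the part of $a-a^*$ orthogonal to $e_1$. The eigenvalues of $Q$ on $e_2,\dots,e_m$ are at least $\omega$, so $\tau^2\le2R(a)/\omega$. Also $(a_1-a_1^*)^2\le|a_1^2-a_1^{*2}|\le2\tau$. Thus $\|a-a^*\|^2\le4\tau$, which gives the first bound in (C.10).

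By Cauchy–Schwarz, $\sum_iu_ia_i^{*2}/a_i\ge\langle a^*,u\rangle^2/\langle a,u\rangle$. The sum in (C.10) is therefore at least

$$2k\,\frac{a^{*\top}\Sigma a^*}{a^\top\Sigma a}+\frac{\langle a^*,u\rangle^2}{\langle a,u\rangle^2}.$$

Apply $x\ge1+\log x$ to both ratios. □

*Proof of Theorem 3.2, item 1.* Let $t\ge t_0$, $\hat a=a/\|a\|$ and $\kappa_t=\delta_tP_t^{-1-c}$. Entrywise, $\nabla F(\theta)\ge\nabla G(\theta^\flat)$. By Lemma C.4, the difference has norm at most $CP_t^{J-1-c}$. Using (C.7) and Lemma C.3,

$$\frac{a^{(t+1)}}{\|a^{(t)}\|}=\hat a+\sigma_t\nabla\varphi(\hat a)+z_t,\qquad z_t\ge0,\quad\|z_t\|\le C\kappa_t,$$

where $\sigma_t=s_tG(\theta^\flat)/\|a\|^2\le C\delta_t/P_t$. In particular $\sigma_t^2\le C\kappa_t$.

On the segment of this update, vectors are nonnegative, have first coordinate at least $\varepsilon$, and have norm at most $C$. The first two derivatives of $\varphi$ and of $\log\|\cdot\|$ are therefore bounded by $C$ there. By homogeneity, $\langle\hat a,\nabla\varphi(\hat a)\rangle=D$, so $\|\nabla\varphi(\hat a)\|^2\ge D^2$. Put $R_t=R(\hat a^{(t)})$. Taylor expansion and the identity $\varphi(\hat a)=\varphi(a)-D\log\|a\|$ give

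$$\big|\Delta\log\|a\|-D\sigma_t\big|\le C\kappa_t,\qquad R_{t+1}\le R_t+C\kappa_t. \tag{C.11}$$

Define $V_t=\sum_ia_i^{*2}\log(a_i^*/\hat a_i^{(t)})$. This is half a relative entropy, so $V_t\ge0$. We have $a_i^*\le u_i/\varepsilon$ and, by Lemma C.3, $\hat a_i\ge u_i/C$. Hence $V_t\le\log C$ and $0\le\partial_i\varphi(\hat a)/\hat a_i\le C$.

Since $z_t\ge0$ and $\log(1+x)\ge x-x^2$ for $x\ge0$,

$$\Delta\log a_i\ge\sigma_t\,\partial_i\varphi(\hat a)/\hat a_i-C\kappa_t.$$

Together with (C.10) and (C.11), this yields

$$V_{t+1}\le V_t-2\sigma_tR_t+C\kappa_t. \tag{C.12}$$

We may assume $P_t\ge B^{K_0}$ for a large constant $K_0=K_0(L,\omega)$, since otherwise the claim holds by enlarging $K$. Let $t'$ be the first time with $P_{t'}\ge\sqrt{P_t}$. Then $t'\ge t_0$ and $P_{t'}\le2\sqrt{P_t}$.

By (C.4), the errors $C\kappa_s$ for $s\ge t'$ sum to at most $P_t^{-c/4}$. Lemma C.3 and (C.11) then give

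$$\sum_{t'\le s<t}\sigma_s\ge\frac{\log P_t}{4D},\qquad R_s\ge R_t-P_t^{-c/4}\quad(t'\le s<t).$$

Summing (C.12) over $t'\le s<t$ gives $R_t\le K\log B/\log P_t$. By (C.10), a bound of the same form holds for $\|\hat a^{(t)}-a^*\|^4$.

Finally, the leading term of $b$, evaluated at $\theta^\flat$, is $G(\theta^\flat)\,a/\langle a,u\rangle$. Its norm is at least $P_t^J/C$. By Lemma C.4, it differs from $b_t$ by at most $CP_t^{J-c}$. Hence $\|b_t/\|b_t\|-\hat a^{(t)}\|\le CP_t^{-c}\le P_t^{-c/2}$, which finishes the proof. □

*Proof of Theorem 3.2, items 2 and 3.* Euler's identity and (C.3) give

$$\big|\Delta\|\theta_l\|^2-2k_ls_tG\big|\le C\delta_t.$$

So the numbers $\|\theta_l\|^2/k_l$ differ by at most $CP_t$, while each is at least $P_t^2/C$. Therefore $\|\theta_l\|^2/\|\theta\|^2\to k_l/J$. With Lemma C.4 and $\hat a\to a^*$, this proves convergence to the stated direction.

The normalized mean margin equals $G$. Take any $\theta$ with $G(\theta)>0$, not necessarily in $\Theta$. Extend $(e_i)$ to an orthonormal eigenbasis of $\Sigma$ and put $\tilde a_i=\|Ue_i\|$. Then

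$$\|U\Sigma U^\top\|_{\rm op}\le\tilde a^\top\Sigma\tilde a,\qquad\|Uu\|\le\langle\tilde a,u\rangle,\qquad\|\tilde a\|\le\lambda_1\|W_1\|.$$

By (C.1) and (C.9),

$$G(\theta)\le\lambda_1^D\,e^{\varphi(a^*)}\prod_l\|\theta_l\|^{k_l}.$$

On the unit sphere, the product is largest when $\|\theta_l\|^2=k_l/J$. By (C.7), the limit attains this bound. This proves item 2.

Item 3 follows from $1=a^{*\top}Qa^*\ge D(1-\lambda_2/\lambda_1)(1-a_1^{*2})$. □

## D PROOFS OF THEOREM 3.3 AND PROPOSITION 3.4

In this appendix, $\lambda_1\ge\dots\ge\lambda_d$ are all the eigenvalues of $\Sigma$, with orthonormal eigenvectors $w_j$ chosen as functions of the context and $\mu$. Write $\mu_j=\langle\mu,w_j\rangle$, and choose the sign of $w_1$ so that $\mu_1\ge0$. Let $z(s)=(1+s)(1+\gamma/s)$. We use the Marchenko–Pastur theorem and Section 3.1 of Benaych-Georges & Nadakuditi (2012), in the following form.

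**Lemma D.1.** *In probability, the empirical spectral law of $\Sigma$ tends to the Marchenko–Pastur law $\nu_\gamma$, which satisfies*

$$\int\frac{\nu_\gamma(d\lambda)}{z(s)-\lambda}=\frac1{s+\gamma}\qquad(s>\sqrt\gamma). \tag{D.1}$$

*Also $\lambda_2\to z(\sqrt\gamma)$ and $\lambda_1\to z(\max\{\rho,\sqrt\gamma\})$. If $\rho^2>\gamma$, then $\mu_1^2\to(\rho^2-\gamma)/(\rho+\gamma)$.*

The lemma also covers the centered covariance. In an orthonormal basis of $\mathbf 1^\perp$, the centered data matrix is a $d\times(N-1)$ Gaussian matrix plus $\mu\tilde y^\top$, with $\|\tilde y\|^2/N\to1$.

*Proof of Theorem 3.3.* We have $\bar u=\mu+g/\sqrt n$, where $g\sim\mathcal N(0,I)$ is independent of the context. Since $n=o(d)$, we have $\|\bar u\|\to\infty$ and $\|u-g/\sqrt d\|\to0$ in probability.

For bounded $\psi$, the conditional variance of $d^{-1}\sum_j\langle g,w_j\rangle^2\psi(\lambda_j)$ is $O(1/d)$. Hence the measure with mass $\langle u,w_j\rangle^2$ at each $\lambda_j$ tends to $\nu_\gamma$. Its $j=1$ atom has vanishing mass.

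Let $q_*=1/\lim\lambda_1$. For fixed $q<q_*$, it follows that

$$\Psi(q)\to\Psi_\gamma(q):=\frac{\int(1-q\lambda)^{-2}\,d\nu_\gamma}{\int(1-q\lambda)^{-1}\,d\nu_\gamma}.$$

Like $\Psi$, the function $\Psi_\gamma$ is strictly increasing. Differentiating (D.1) gives

$$\Psi_\gamma\big(1/z(s)\big)=\frac{z(s)}{(s+\gamma)z'(s)}=\frac{s(1+s)}{s^2-\gamma}.$$

Thus $D_c:=\lim_{q\uparrow q_*}\Psi_\gamma(q)$ equals $\rho(1+\rho)/(\rho^2-\gamma)$ if $\rho^2>\gamma$, and is infinite otherwise.

Next, for $j_0\in\{1,2\}$, we claim that

$$\Big|\sum_{j\ge j_0}\langle a_L,w_j\rangle\mu_j\Big|\le\frac{O_{\mathbb P}(1)}{(1-q_L\lambda_{j_0})\|\bar u\|}. \tag{D.2}$$

Indeed, $\|(I-q_L\Sigma)^{-1}\bar u\|\ge\|\bar u\|$, and the positive weights $(1-q_L\lambda_j)^{-1}$ are nonincreasing in $j$. By Abel summation, it suffices to bound the largest absolute partial sum of $\mu_j^2+\mu_j\langle g,w_j\rangle/\sqrt n$. This is $O_{\mathbb P}(1)$ by Kolmogorov's maximal inequality. The argument allows $q_L$ to depend on $g$.

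*Case $D<D_c$.* Choose $q<q_*$ with $\Psi_\gamma(q)>D$. Then $q_L<q$ with probability tending to one. By (D.2) with $j_0=1$, $\langle a_L,\mu\rangle\to0=\mathrm{SNR}_L$.

*Case $D\ge D_c$.* Now $\rho^2>\gamma$, and $\Psi_\gamma(q)<D$ for all $q<q_*$. Since also $q_L<1/\lambda_1$, we get $q_L\to q_*$. Thus $1-q_L\lambda_1\to0$, while $1-q_L\lambda_2$ has a positive limit.

Let $\Psi_\perp$ be the first ratio in (3.1) with the $w_1$ component of $u$ removed. Then $\Psi_\perp(q_L)\to D_c$. The equation defining $q_L$ reads

$$\frac1D=a_L^\top(I-q_L\Sigma)a_L=(1-q_L\lambda_1)\langle a_L,w_1\rangle^2+\frac{1-\langle a_L,w_1\rangle^2}{\Psi_\perp(q_L)}.$$

Hence $\langle a_L,w_1\rangle^2\to1-D_c/D$. The sign of this coordinate is $\chi=\mathrm{sign}\langle\bar u,w_1\rangle$. By (D.2) with $j_0=2$ and Lemma D.1,

$$\langle a_L,\mu\rangle=\chi\sqrt{\Big(1-\frac{D_c}D\Big)\frac{\rho^2-\gamma}{\rho+\gamma}}+o_{\mathbb P}(1)=\chi\,\mathrm{SNR}_L+o_{\mathbb P}(1).$$

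We use the same definition of $\chi$ in the first case.

Suppose $\rho^2>\gamma$. Given the context, $\langle\bar u,w_1\rangle\sim\mathcal N(\mu_1,1/n)$, and $\mu_1\to\mathrm{SNR}_\infty>0$. This gives the law of $\chi$.

With probability tending to one, we also have $|\langle\bar u,w_1\rangle|\ge2/\sqrt d$ and $\|\bar u\|\le2\sqrt d$. Then $\varepsilon\ge1/d$, and $B\le d$ for normalized gradient descent. Since $u^\top\Sigma u\to1$ and $\lambda_2/\lambda_1$ has a limit below one, $\omega$ can be taken constant. The bound on the number of steps follows from Theorem 3.2 with $P_t=t$. □

*Proof of Proposition 3.4.* For item 1, the posterior probability of the test label $y$ is proportional to $\mathbb E_\mu\exp\langle\mu,n\bar u+yx\rangle$. This is an increasing function of $\|n\bar u+yx\|$. The Bayes rule is therefore $\mathrm{sign}\langle u,x\rangle$. Its error is $\mathbb E\,\Phi(-\langle u,\mu\rangle)$, which tends to $1/2$.

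For item 2, consider the context, the vectors $y_ix_i$ and the test point. The training labels are independent of these data and of $y$. Let $\Lambda_\pm$ be the density of these data given $y=\pm1$, relative to independent standard Gaussians. Let $\mu'$ be an independent copy of $\mu$, and put $T=\langle\mu,\mu'\rangle/\rho$. Gaussian integration under the reference law gives

$$\mathbb E(\Lambda_+-\Lambda_-)^2=4\,\mathbb E\big[\cosh(\rho T)^Ne^{n\rho T}\sinh(\rho T)\big].$$

For large $d$, the density of $T$ on $[-1,1]$ is at most $\sqrt d\,e^{-(d-3)T^2/2}$. Also $\cosh x\le e^{x^2/2}$. The expression is thus at most a constant times

$$\sqrt d\int|T|\,e^{-(d-3-N\rho^2)T^2/2}\,dT=O(d^{-1/2}),$$

because $N\rho^2/d\to\rho^2/\gamma<1$. The total variation distance between the two conditional laws tends to zero, which proves the claim. □

## E PROOF OF THEOREM 3.5

*Proof of item 1.* Fix a query, and let $\nu_N$ be the empirical law of the $N+1$ input tokens. Almost surely, $\nu_N$ tends weakly to $\nu=\mathcal N(0,\Sigma)$, and $\sup_N\int e^{2c\|x\|^2}d\nu_N<\infty$ for some $c>0$. This event does not depend on the query.

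Let $H_l^N(\theta,x)$ be the layer-$l$ representation of a token $x$ that attends to $\nu_N$. Restrict $\theta$ to a compact set. In this proof, $C$ denotes constants independent of $N$ and $x$. We show by induction on $l$ that

$$\|H_l^N\|\le C(1+\|x\|),\qquad\|\nabla_\theta H_l^N\|\le C(1+\|x\|)^C,$$

and that both functions converge locally uniformly in $(\theta,x)$ to their counterparts for $\nu$. The case $l=0$ is immediate.

By the induction hypothesis, the logit between tokens $x$ and $x'$ has absolute value at most $\frac c2\|x'\|^2+C(1+\|x\|)^2$. By Jensen's inequality, the softmax normalizer, written as an integral against $\nu_N$, is at least $e^{-C(1+\|x\|)^2}$. The attention distribution $p_x$ therefore satisfies

$$\int e^{c\|x'\|^2}dp_x(x')\le e^{C(1+\|x\|)^2}.$$

By Markov's inequality, its $j$-th absolute moment is at most $C_j(1+\|x\|)^j$.

The attention output is the $p_x$-mean of $H_{l-1}^N$. Its gradient is the $p_x$-mean of $\nabla_\theta H_{l-1}^N$, plus the $p_x$-covariance of $H_{l-1}^N$ with the gradient of the logit. The moment bounds give both growth estimates.

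For bounded $x$, all the unnormalized integrands are continuous, converge locally uniformly, and are bounded by $Ce^{c\|x'\|^2}$. They are uniformly integrable against $\nu_N$, so their integrals converge locally uniformly. This closes the induction.

Tilting $\mathcal N(0,A\Sigma A^\top)$ by $e^{\langle h,z\rangle}$ gives a Gaussian with mean $A\Sigma A^\top z$. Hence the representation for $\nu$ is $A_lx$, with $A_l$ as in (2.3). The output and the loss gradient thus converge, locally uniformly in $\theta$, to those of the linear model. Induction over the $t$ training steps proves the claim. □

*Proof of item 2.* For $z\in\mathbb R^N$ with mean $\bar z$, the function $\beta^{-1}[\mathrm{Softmax}_j(\beta z)-1/N]$ extends smoothly to $\beta=0$, where it equals $(z_j-\bar z)/N$. So the network (3.4) is jointly smooth in $(\beta,\theta)$. At $\beta=0$ it is (2.3) with the centered covariance.

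As $\alpha,\beta\downarrow0$, the loss gradient divided by $\alpha$ therefore tends to $-\frac12\|\bar u\|\nabla F$, locally uniformly in $\theta$. Along the limiting trajectory $\|\nabla F\|\ge\varepsilon$, so normalization is continuous there. Induction over the training steps completes the proof. □

In both parts, $b_t\ne0$ for $t\ge1$. By dominated convergence, the test errors also converge under any test distribution with a density.
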